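\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[boxed,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sens}{\mathfrak{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{Tight Rank Bounds for Projective Clustering beyond Squared Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pratap and Sen, following Feldman, Schmidt and Sohler, replace a point set by one of rank $O(k(j+1)/\epsilon^2)$. Up to an additive constant and a factor $1\pm\epsilon$, the two sets have the same sum of squared distances to every union of $k$ flats of dimension $j$. We show that this bound extends to no higher power of the distance, and we find the bounds that take its place.

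Fix a real $z>2$, and let $\epsilon$ be small enough in terms of $z$. For sums of $z$-th powers, the rank needed in the worst case over all real inputs is $\Theta(kj/\epsilon^z)$ for $k\ge2$ flats of dimension $j\ge1$. It is $\Theta(\min\{k^{2-2/z}/\epsilon^2,\,k/\epsilon^z\})$ for $k\ge2$ centers, and $\Theta(j/\epsilon^{\max\{2,z-2\}})$ for one flat of dimension $j\ge1/\epsilon^2$. The last result improves the bound $O(j/\epsilon^z)$ of Woodruff and Yasuda, and shows a transition at $z=4$. The upper bounds are existence results. They come from one weighted low-rank approximation and need no additive constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Dimension reduction for coresets:}
A coreset stands in for a data set by giving every candidate solution, or \emph{query}, almost the right cost. For high-dimensional data, many constructions first move the points into a subspace whose dimension does not depend on the size of the input, and only then reduce their number. The queries are not moved, and still range over the whole space. The dimension of the subspace is the number of coordinates kept per point, so one wants to know how small it can be.

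\paragraph{Projective clustering and the power of the distance:}
In $(k,j)$-projective clustering, a query is a union of $k$ flats (affine subspaces) of dimension $j$. Its cost is the sum of the $z$-th powers of the distances from the points to the query. Taking $j=0$ gives $(k,z)$-clustering, and taking $k=1$ gives subspace clustering, also called $\ell_z$ subspace approximation. As $z$ grows from $2$, the objective moves from least squares towards covering the points by balls or cylinders.

For $z=2$, Pratap and Sen~\cite{PS} obtain the reduction of Feldman \textit{et al.}~\cite{FSS} from a fast low-rank approximation. They state three bounds on the rank: $O(k(j+1)/\epsilon^2)$ for projective clustering, $O(k/\epsilon^2)$ for $k$ centers, and, following~\cite{CEMMP}, $O(j/\epsilon)$ for one subspace. They ask for better bounds or for matching lower bounds. We study this question as a function of $z$. Each of the three bounds turns out to fail for every $z>2$, and each fails in a different way.

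\subsection{Our contribution}

Let $\rho_z(k,j,\epsilon)$ be the least $m$ with the following property. For every real matrix $A$, with any number of rows and columns, there are a matrix $A^*$ of rank at most $m$ and a number $\Delta^*$ such that every query $\C$ satisfies
\begin{equation}\label{eq:red}
\left|\dist^z(A^*,\C)+\Delta^*-\dist^z(A,\C)\right|\le\epsilon\,\dist^z(A,\C).
\end{equation}
Here $\dist^z(A,\C)$ is the cost of $\C$ on the rows of $A$.

\begin{theorem}\label{thm:main}
For every real $z>2$ there is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$, with constants that depend only on $z$.
\begin{enumerate}
\item[(a)] If $k\ge2$ and $j\ge1$, then $\rho_z(k,j,\epsilon)=\Theta\left(kj/\epsilon^{z}\right)$.
\item[(b)] If $k\ge2$, then $\rho_z(k,0,\epsilon)=\Theta\left(\min\{k^{2-2/z}/\epsilon^{2},\ k/\epsilon^{z}\}\right)$.
\item[(c)] If $j\ge1/\epsilon^2$, then $\rho_z(1,j,\epsilon)=\Theta\left(j/\epsilon^{\max\{2,z-2\}}\right)$. The upper bound holds for all $j\ge0$, with $j+1$ in place of $j$.
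\end{enumerate}
\end{theorem}

For lines, the example behind (a) has exponentially many rows, counted with repetition. The next theorem shows that, for a fixed number of lines, this cannot be avoided.

\begin{theorem}\label{thm:lines}
Fix $z>2$, $k\ge4$ and $j=1$. Let $0<\epsilon\le\epsilon_0$ and $n\ge1/\epsilon^4$. Over matrices with at most $n$ rows, the worst-case rank needed for~\eqref{eq:red} is
\[
\Theta\left(\min\left\{(\log n)^{1-2/z}/\epsilon^{2},\ 1/\epsilon^{z}\right\}\right),
\]
with constants that depend only on $k$ and $z$.
\end{theorem}

\begin{remark}
The lower bounds use only one property of the estimate: it does not change when the query is moved by an orthogonal map that fixes the row space of $A^*$ pointwise. They therefore remain valid if $A^*$ has any number of weighted rows, or if each row has an extra coordinate as in~\cite{SW}. Part (a) for $j\ge2$ and part (c) also hold when the queries consist of linear subspaces.
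\end{remark}

\begin{remark}
In the upper bounds $\Delta^*=0$, and $A^*$ has one unweighted row for each row of $A$. We bound the sum of the absolute errors of the rows. The construction starts from an optimal solution, and we make no claim about running time.
\end{remark}

\begin{remark}
The proofs of (a) and (b) are also valid at $z=2$, where both formulas become the bound of~\cite{PS}. The lower bound in (c) needs $z>2$. For one flat of large dimension, the exponent of $1/\epsilon$ thus jumps to $2$ as soon as $z$ exceeds $2$, stays there until $z=4$, and then grows.
\end{remark}

\subsection{Related work}

Sohler and Woodruff~\cite{SW} extended the reduction of~\cite{FSS} to other powers. They project each point on a subspace and keep its distance from that subspace as an extra coordinate. For subspace approximation their dimension is $j/\epsilon^{O(z)}$. Huang and Vishnoi~\cite{HV} used this approach for $(k,z)$-clustering, and Feng \textit{et al.}~\cite{FKW} made it efficient for $z=1$. The closest earlier result is that of Woodruff and Yasuda~\cite{WY}, who sharpened the dimension for one linear subspace to $O(j/\epsilon^{\max\{2,z\}})$. Our upper bound in (a) is the natural analogue of theirs, and the substance of (a) is the lower bound. Theorem~\ref{thm:main} says that for $z>2$ the exponent $z$ is too large for one flat, but is already necessary for two lines.

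A coreset with few points also has low rank. For $(k,z)$-clustering, coresets of size $\tilde O(\min\{k^{2-2/(z+2)}/\epsilon^2,\,k/\epsilon^{z+2}\})$ exist~\cite{CLSS,HLW}, and Hu \textit{et al.}~\cite{HHLX} recently gave tight bounds. Part (b) is this expression with $z$ in place of $z+2$. For one subspace and $z>2$, coresets have $\tilde O(j^{z/2})\,\mathrm{poly}(1/\epsilon)$ rows~\cite{WY,LMW}. Li \textit{et al.}~\cite{LWW} bound from below the number of bits in a coreset for projective clustering. Lower bounds on points or bits do not by themselves bound the rank. Random projections~\cite{MMR,CW} give a different guarantee, in which the centers or flats are chosen anew after the projection.

Our examples borrow four known ingredients. Orthonormal points with centers along signed sums come from~\cite{CLSS}. Far-apart copies, a few of which are served from a distance, come from~\cite{HLW}. Exponentially spaced points that two flats can isolate go back to Har-Peled~\cite{HP} and, for lines, to Varadarajan and Xiao~\cite{VX}. Families of $s^{z/2}$ nearly orthogonal vectors in $\R^s$ are standard in the study of $\ell_z$ subspaces; see~\cite{LWW}. In the upper bounds we use sensitivities~\cite{LS}, raised to the power $1-2/z$ that is familiar from Lewis weights~\cite{CP}.

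\paragraph*{Organization of the paper:}
Section~\ref{sec:prelim} fixes notation and states the lemma behind all the lower bounds. Section~\ref{sec:subspace} gives the reduction and proves Theorem~\ref{thm:main}(c). Section~\ref{sec:proj} proves the other parts and Theorem~\ref{thm:lines}. Section~\ref{sec:concl} lists open problems. The three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\bf Notations}\\
\hline
$a_i$, $a_i^*$ & row $i$ of $A\in\R^{n\times d}$ and of $A^*$, viewed as column vectors\\
\hline
$\dist^z(A,\C)$ & $\sum_i\dist(a_i,\C)^z$\\
\hline
$j^*$ & $k(j+1)$, an upper bound on the dimension of the span of a query\\
\hline
$P_W$ & the orthogonal projection on the linear subspace $W$\\
\hline
$\|\cdot\|$, $\|\cdot\|_F$ & the Euclidean or operator norm, and the Frobenius norm\\
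\hline
$[N]$ & $\{1,\dots,N\}$\\
\hline
\end{tabular}
\end{center}

Hidden constants depend only on $z$, unless stated otherwise.

\begin{definition}[Queries and reductions]
A query is a non-empty union of at most $k$ flats of dimension at most $j$ in $\R^d$. A matrix $A^*$ with $d$ columns is an $\epsilon$-reduction of $A$ if some $\Delta^*$ makes~\eqref{eq:red} true for all queries.
\end{definition}

An optimal query exists, because there are finitely many partitions of the rows and each part has a best flat by compactness. If the optimal cost is zero, then $A$ itself has rank at most $j^*$. In the upper bounds we therefore assume that it is positive.

\begin{definition}[Sensitivity~\cite{LS}]
Let $\sigma_i=\sup_{\C}\dist(a_i,\C)^z/\dist^z(A,\C)$, where $\C$ ranges over all queries. The total sensitivity of $A$ is $\Sens=\sum_i\sigma_i\ge1$.
\end{definition}

\begin{theorem}[Theorems 9 and 11 of~\cite{VX}]\label{thm:vx}
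Fix $z\ge1$. If $j=0$, then $\Sens\le2^{2z-1}k+2^{z-1}$. If $j=1$ and $A$ has $n\ge2$ rows, then $\Sens=O(\log n)$, with a constant that depends only on $k$ and $z$.
\end{theorem}

\paragraph{The gain of a displacement:}
For a unit vector $e$ and any vector $y$, let
\[
G(y,e)=(1+\|y\|^2)^{z/2}-\|y-e\|^z .
\]
This is how much less it costs to serve $e$ from $y$ than from a vector of the same length orthogonal to $e$.

\begin{fact}\label{fact:gain}
With $\omega=1+\|y\|^2$,
\begin{align}
G(y,e)&\ge2\,\omega^{z/2-1}\ip{y}{e}\qquad\text{if }\ip{y}{e}\ge0,\label{eq:g1}\\
|G(y,e)|&=O\big(\omega^{z/2-1}|\ip{y}{e}|\big),\label{eq:g2}\\
G(y,e)&=z\,\omega^{z/2-1}\ip{y}{e}+O\big(\omega^{z/2-2}\ip{y}{e}^2\big).\label{eq:g3}
\end{align}
\end{fact}

Indeed, $G(y,e)=\omega^{z/2}(1-(1-\lambda)^{z/2})$ with $\lambda=2\ip{y}{e}/\omega\in[-1,1]$. On this interval $1-(1-\lambda)^{z/2}=z\lambda/2+O(\lambda^2)$, and for $\lambda\ge0$ it is at least $\lambda$.

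\paragraph{Lifted inputs:}
All our examples lie in an orthogonal sum $\R^d=E\oplus\R^N\oplus\R^{2N}$. Let $e_1,\dots,e_N$ be the standard basis of the middle summand. We choose \emph{base points} $x_1,\dots,x_N\in E$, and positive numbers $\theta_1,\dots,\theta_N,M$ such that each $M\theta_i^{-z}$ is an integer. For a large number $\Lambda$, the \emph{lifted input} $A$ contains the row
\[
\theta_i(\Lambda x_i+e_i),\qquad\text{repeated } M\theta_i^{-z}\text{ times},
\]
for every $i\in[N]$. Except in the examples for lines, $\theta_i=M=1$.

For a flat $F\subseteq E$ and a linear map $L:E\to E^\perp$, the \emph{graph of $L$ over $F$} is
\[
\gr(L,F)=\{\Lambda x+Lx:\ x\in F\}.
\]
It is a flat with the same dimension as $F$, and it is linear if $F$ is.

\begin{lemma}\label{lem:lower}
Fix $x_i,\theta_i,M$ as above, $\epsilon\in(0,1)$, a finite family $\mathcal F$ of flats in $E$, and a number $\ell$. The following holds for all large enough $\Lambda$. Suppose that $A$ has an $\epsilon$-reduction of rank at most $N/4$, and let $Z$ be a set of at most $N/4$ vectors in $\R^N$. Then there is a subspace $W\subseteq E^\perp$, orthogonal to $Z$, with the following properties, where $p_i=\|P_We_i\|^2$.
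\begin{enumerate}
\item[(i)] $\sum_ip_i\ge N/2$, and $W$ contains a unit vector $e_0$ orthogonal to $e_1,\dots,e_N$.
\item[(ii)] For every $J\subseteq[N]$, some unit $v\in W$ has $\sum_{i\in J}|\ip{v}{e_i}|\ge(\sum_{i\in J}p_i)^{1/2}$.
\item[(iii)] Consider a query formed by graphs $\gr(L,F)$ with $F\in\mathcal F$ and $\|L\|\le\ell$, whose maps all take values in one subspace of $W$ of dimension at most $N$. Suppose that for every $i$ at least one of these graphs has $\theta_ix_i\in F$. Let $y_i$ be any shortest vector among the corresponding vectors $Lx_i$. Then
\begin{equation}\label{eq:key}
\sum_{i=1}^NG(y_i,e_i)\le3\epsilon\sum_{i=1}^N(1+\|y_i\|^2)^{z/2}.
\end{equation}
\end{enumerate}
\end{lemma}

Every lower bound below assumes a reduction of rank at most $N/4$ and finds a query that violates~\eqref{eq:key}. In each case $\mathcal F$ and $\ell$ depend only on the parameters of the example, so $\Lambda$ is fixed before the reduction is chosen. The set $Z$ is empty unless specified.

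The examples involve a constant $c\in(0,1/2]$. The constants in our estimates of the two sides of~\eqref{eq:key} do not depend on $c$. We first choose $c$ small in terms of $z$, and then $\epsilon_0$ so small that $c/\epsilon$ is large.

\section{Optimal rank for subspace clustering}\label{sec:subspace}

We begin with the reduction, which is the same for all $k$ and $j$ apart from its weights. Fix an optimal query $\C_0$. Let $b_i$ be a point of $\C_0$ nearest to $a_i$, and let $r_i=\|a_i-b_i\|$. Scale the input so that $\sum_ir_i^z=1$. Every query then has cost at least $1$.

\begin{algorithm}
\KwIn{$A$, $\C_0$, an integer $m\ge1$, and weights $w_i\ge0$ with $\sum_iw_ir_i^2\le1$.}
If $d<j^*+2m$, output $A^*=A$ and stop. Otherwise let $V_0$ be the linear span of $\C_0$\;
Form the matrix with rows $\sqrt{w_i}\,(a_i-P_{V_0}a_i)$. Let $V$ be spanned by $V_0$ and its first $m$ right singular vectors, omitting those with singular value zero\;
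Let $f_i=a_i-P_Va_i$, and choose orthonormal vectors $u_1,\dots,u_m\in V^\perp$\;
Give row $i$ the load $w_i\|f_i\|^2$. Place the rows one at a time in $m$ bins, always in a bin of least total load. Let $\pi(i)$ be the bin of row $i$\;
Output the rows $a_i^*=P_Va_i+\|f_i\|\,u_{\pi(i)}$\;
\caption{Dimension reduction by weighted low-rank approximation.}\label{alg}
\end{algorithm}

The algorithm keeps the length of each residual $f_i$ and changes its direction. Write $g_i=a_i-a_i^*$ for the movement of row $i$.

\begin{lemma}\label{lem:alg}
The output of Algorithm~\ref{alg} has rank at most $j^*+2m$ and satisfies $\|a_i^*-b_i\|=r_i$ for all $i$. For every matrix $H$ with $d$ rows,
\begin{equation}\label{eq:spread}
\sum_iw_i\|H^Tg_i\|^2\le\frac6m\|H\|_F^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:err}
For a query $\C$, let $\Gamma=\dist^z(A,\C)$, $D_i=\dist(b_i,\C)+2r_i$, and
$I=\{i:\ r_i>0,\ D_i\le r_i/\epsilon\}$. Then $\sum_iD_i^z\le4^z\Gamma$. Moreover, there are points $c_i$, each a point of $\C$ nearest to $a_i$ or to $a_i^*$, such that $\|c_i-b_i\|\le D_i$ and
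\[
\sum_i\left|\dist(a_i^*,\C)^z-\dist(a_i,\C)^z\right|=O\big(\epsilon\Gamma+\sqrt{\Gamma Y}\big),
\]
where $Y=\sum_{i\in I}D_i^{z-4}\ip{g_i}{c_i-b_i}^2$.
\end{lemma}

For an upper bound it is thus enough to find weights, independent of the query, for which $Y=O(\epsilon^2\Gamma)$. Dividing $\epsilon$ by a constant then gives~\eqref{eq:red} with $\Delta^*=0$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(c), upper bound:}
Here $\C_0$ and $\C$ are single flats. Give weight zero to the rows with $r_i=0$, and let all sums run over the other rows.

Consider the vectors $(\varphi(b_i))_i$, where $\varphi$ is an affine function. All the $b_i$ lie in $\C_0$, so these vectors form a space of dimension at most $j+1$. Choose a basis of it that is orthonormal for the inner product $\sum_ir_i^{z-2}\varphi(b_i)\psi(b_i)$. Let $q_i$ list the $i$-th entries of the basis vectors. Then $\sum_ir_i^{z-2}\|q_i\|^2\le j+1$, so the weights
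\[
w_i=\frac{r_i^{z-2}}2+\frac{r_i^{z-4}\|q_i\|^2}{2(j+1)}
\]
satisfy $\sum_iw_ir_i^2\le1$.

Let $h_i$ be the vector from $b_i$ to its projection on $\C$. It is an affine function of $b_i$; this is where we use $k=1$. Expanding each coordinate in the basis gives $h_i=Hq_i$ for a matrix $H$ with
\[
\|H\|_F^2=\sum_ir_i^{z-2}\|h_i\|^2\le\sum_iD_i^z=O(\Gamma).
\]
Let $P$ project on the direction space of $\C$. The vector $c_i-b_i$ equals $h_i+P(a_i-b_i)$ or $h_i+P(a_i^*-b_i)$. Hence
\[
|\ip{g_i}{c_i-b_i}|\le\|q_i\|\,\|H^Tg_i\|+r_i\|Pg_i\|.
\]
For $i\in I$ we have $r_i\le D_i\le r_i/\epsilon$, so $D_i^{z-4}\le\kappa\,r_i^{z-4}$ with $\kappa=\epsilon^{-\max\{0,z-4\}}$. Applying~\eqref{eq:spread} to $H$ and to $P$, we get
\[
Y\le4\kappa\sum_iw_i\Big((j+1)\|H^Tg_i\|^2+\|Pg_i\|^2\Big)=O\Big(\frac{\kappa(j+1)}m\,\Gamma\Big).
\]
It remains to take $m=\lceil\kappa(j+1)/\epsilon^2\rceil$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(c), lower bound:}
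We give one example for each term of the maximum. In both, the query is a single graph over $E$, and $\dim E\le j$.

\smallskip\noindent\emph{The bound $\Omega(j/\epsilon^2)$.}
Let $s=\lceil c/\epsilon\rceil$ and $B=j-2s\ge j/2$. Let $E$ have an orthonormal basis consisting of $\xi_\alpha$ for $\alpha\in[B]$ and of $\eta_\beta,\zeta_\gamma$ for $\beta,\gamma\in[s]$. The $N=Bs^2$ base points are
\[
x_{\alpha\beta\gamma}=\xi_\alpha+\eta_\beta+\zeta_\gamma .
\]
Apply Lemma~\ref{lem:lower} with $Z$ consisting of the $B$ vectors $\sum_{\beta,\gamma}e_{\alpha\beta\gamma}$.

For signs $\delta_\beta,\delta'_\gamma\in\{\pm1\}$, define
\[
\chi_\alpha=\frac1s\sum_{\beta,\gamma}\delta_\beta\delta'_\gamma\,e_{\alpha\beta\gamma},\qquad v_\alpha=P_W\chi_\alpha .
\]
Then $\|v_\alpha\|\le1$. For independent random signs, the $s^2$ products $\delta_\beta\delta'_\gamma$ are orthonormal random variables. So the mean of $\sum_\alpha\|v_\alpha\|^2$ is $\sum_ip_i/s^2\ge B/2$. Fix signs for which this sum is at least $B/2$, and let
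\[
L\xi_\alpha=v_\alpha,\qquad L\eta_\beta=\delta_\beta e_0,\qquad L\zeta_\gamma=\delta'_\gamma e_0 .
\]
Note that $\ip{e_0}{v_\alpha}=\ip{e_0}{\chi_\alpha}=0$. For $i=(\alpha,\beta,\gamma)$ we therefore have $\ip{y_i}{e_i}=\ip{v_\alpha}{e_i}$ and
\[
\omega_i:=1+\|y_i\|^2=3+\|v_\alpha\|^2+2\delta_\beta\delta'_\gamma\in[1,6].
\]
For fixed $\alpha$ this takes two values. We can thus write $\omega_i^{z/2-1}=\mu_\alpha+\nu_\alpha\delta_\beta\delta'_\gamma$, where
\[
\nu_\alpha=\tfrac12\Big((5+\|v_\alpha\|^2)^{z/2-1}-(1+\|v_\alpha\|^2)^{z/2-1}\Big)=\Omega(1)
\]
because $z>2$.

Sum~\eqref{eq:g3} over $\beta$ and $\gamma$. The terms with $\mu_\alpha$ cancel, since $v_\alpha$ is orthogonal to $Z$. The terms with $\nu_\alpha$ give $z\nu_\alpha s\ip{v_\alpha}{\chi_\alpha}=z\nu_\alpha s\|v_\alpha\|^2$. The remainders add up to $O(\|v_\alpha\|^2)=O(1)$. Hence the left side of~\eqref{eq:key} is at least $\Omega(Bs)-O(B)$. Its right side is $O(\epsilon Bs^2)=O(cBs)$, a contradiction. Every $\epsilon$-reduction therefore has rank greater than $N/4=\Omega(j/\epsilon^2)$.

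\smallskip\noindent\emph{The bound $\Omega(j/\epsilon^{z-2})$.}
Let $s=\lceil(c/\epsilon)^2\rceil\le j$, $D=\sqrt s$, $T=\lceil D^z\rceil$ and $B=\lfloor j/s\rfloor$. There are unit vectors $\xi_1,\dots,\xi_T\in\R^s$ with
\begin{equation}\label{eq:code}
\sum_{t\ne\tau}\big(1+D|\ip{\xi_t}{\xi_\tau}|\big)^{2z}=O(T)\qquad\text{for every }\tau .
\end{equation}
To find them, draw $2T$ independent uniform vectors from $\{\pm1/\sqrt s\}^s$. By Khintchine's inequality, each summand has mean $O(1)$. Fix an outcome in which the sum over all pairs is $O(T^2)$, and keep the $T$ vectors whose own sums are smallest.

Let $E$ be the orthogonal sum of $B$ copies of $\R^s$, and let $x_{\alpha t}$ be the vector $\xi_t$ in copy $\alpha$. Thus $N=BT=\Omega(j/\epsilon^{z-2})$. For each $\alpha$, let $\tau_\alpha$ maximize $p_{\alpha t}$ over $t$. By (ii), there is a unit $v_\alpha\in W$ with $\ip{v_\alpha}{e_{\alpha\tau_\alpha}}\ge p_{\alpha\tau_\alpha}$. By~\eqref{eq:g1} and (i),
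\begin{equation}\label{eq:special}
\sum_\alpha G(Dv_\alpha,e_{\alpha\tau_\alpha})\ge2D^{z-1}\sum_\alpha p_{\alpha\tau_\alpha}\ge BD^{z-1}.
\end{equation}
On copy $\alpha$, define $Lx=D\ip{x}{\xi_{\tau_\alpha}}v_\alpha$. Then $y_{\alpha\tau_\alpha}=Dv_\alpha$. For the other rows of this copy, \eqref{eq:g2}, the Cauchy--Schwarz inequality and~\eqref{eq:code} give
\[
\sum_{t\ne\tau_\alpha}|G(y_{\alpha t},e_{\alpha t})|
=O\Big(\sum_{t\ne\tau_\alpha}\big(1+D|\ip{\xi_t}{\xi_{\tau_\alpha}}|\big)^{z-1}|\ip{v_\alpha}{e_{\alpha t}}|\Big)=O(\sqrt T).
\]
The left side of~\eqref{eq:key} is thus at least $B(D^{z-1}-O(D^{z/2}))$. This is at least $BD^{z-1}/2$, since $z>2$ and $D$ is large. By~\eqref{eq:code}, the right side is $O(\epsilon BD^z)=O(cBD^{z-1})$, a contradiction.\qed

\section{Optimal rank for projective clustering}\label{sec:proj}

With several flats, the vector from $b_i$ to the query is no longer an affine function of $b_i$. What limits the error now is how much of the cost a query can put on a few rows.

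\begin{theorem}\label{thm:upper}
Let $z>2$, $k\ge1$, $j\ge0$ and $\epsilon\in(0,1)$. A matrix of total sensitivity $\Sens$ has an $\epsilon$-reduction, with $\Delta^*=0$, of rank
\[
O\Big(\frac{j^*}{\epsilon^2}\,\min\{\Sens,\epsilon^{-z}\}^{1-2/z}\Big).
\]
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:err}. Let $P$ project on the linear span of $\C\cup\C_0$, which has dimension at most $2j^*$. Then $|\ip{g_i}{c_i-b_i}|\le D_i\|Pg_i\|$. Together with~\eqref{eq:spread}, this gives
\[
Y\le\sum_{i\in I}D_i^{z-2}\|Pg_i\|^2,\qquad\sum_iw_i\|Pg_i\|^2\le12j^*/m .
\]

First take $w_i=r_i^{z-2}$. On $I$ we have $D_i^{z-2}\le\epsilon^{2-z}w_i$. So $m=\lceil j^*/\epsilon^z\rceil$ gives $Y=O(\epsilon^2)=O(\epsilon^2\Gamma)$.

Next take $w_i=(\sigma_i/\Sens)^{1-2/z}$. H\"older's inequality gives $\sum_iw_ir_i^2\le1$. The query $\C_0$ shows that $r_i^z\le\sigma_i$. Hence
\[
D_i\le\dist(a_i,\C)+3r_i\le4(\sigma_i\Gamma)^{1/z},
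\]
and so $D_i^{z-2}=O(\Sens^{1-2/z}\,\Gamma\,w_i)$. Now $m=\lceil j^*\Sens^{1-2/z}/\epsilon^2\rceil$ gives $Y=O(\epsilon^2\Gamma)$. We use whichever of the two choices has the smaller $m$.\qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:vx} give the upper bounds in Theorem~\ref{thm:main}(a), (b) and in Theorem~\ref{thm:lines}. It remains to prove the lower bounds.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(a):}
Suppose first that $j\ge2$. Let
\[
D=c/\epsilon,\qquad T=\lceil D^z\rceil,\qquad K=T^{1/z}\ge D,\qquad B=\lfloor k/2\rfloor\lfloor j/2\rfloor .
\]
Let $E$ have an orthonormal basis $\xi_\alpha,\eta_\alpha$ for $\alpha\in[B]$. The base points are
\[
x_{\alpha t}=K^t\xi_\alpha+K^{-t}\eta_\alpha\qquad(t\in[T]),
\]
so $N=BT=\Omega(kj/\epsilon^z)$. Split $[B]$ into $\lfloor k/2\rfloor$ bundles of size $\lfloor j/2\rfloor$. For each bundle, put the span of its vectors $\xi_\alpha,\eta_\alpha$ in $\mathcal F$. These subspaces have dimension at most $j$, and each base point lies in exactly one of them.

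As before, let $\tau_\alpha$ maximize $p_{\alpha t}$, and take a unit $v_\alpha\in W$ with $\ip{v_\alpha}{e_{\alpha\tau_\alpha}}\ge p_{\alpha\tau_\alpha}$. Then~\eqref{eq:special} holds. Define two linear maps by
\[
L_1\xi_\alpha=DK^{-\tau_\alpha}v_\alpha,\quad L_1\eta_\alpha=0,\qquad
L_2\xi_\alpha=0,\quad L_2\eta_\alpha=DK^{\tau_\alpha}v_\alpha .
\]
The query consists of the graphs of $L_1$ and $L_2$ over each member of $\mathcal F$. It has at most $k$ flats. Since $L_1x_{\alpha t}=DK^{t-\tau_\alpha}v_\alpha$ and $L_2x_{\alpha t}=DK^{\tau_\alpha-t}v_\alpha$,
\[
y_{\alpha t}=DK^{-|t-\tau_\alpha|}\,v_\alpha .
\]
Thus the first graph passes near the rows before $\tau_\alpha$, and the second passes near the rows after it.

For $t\ne\tau_\alpha$ we have $\|y_{\alpha t}\|\le1$, and for each $\alpha$ these lengths add up to $O(D/K)=O(1)$. By~\eqref{eq:g2} and~\eqref{eq:special}, the left side of~\eqref{eq:key} is at least $B(D^{z-1}-O(1))$. The right side is $O(\epsilon B(T+D^z))=O(cBD^{z-1})$, a contradiction.

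Now let $j=1$. Take the base points of the example for $j=2$, and set $\theta_{\alpha t}=K^t$ and $M=T^T$. The multiplicities $M\theta_{\alpha t}^{-z}=T^{T-t}$ are integers. The point $\theta_{\alpha t}x_{\alpha t}=K^{2t}\xi_\alpha+\eta_\alpha$ lies on the line $\eta_\alpha+\R\xi_\alpha$. Let $\mathcal F$ consist of these $\lfloor k/2\rfloor$ disjoint lines. The graphs of $L_1$ and $L_2$ over them form a query of at most $k$ lines. The vectors $y_{\alpha t}$ are given by the same formula, so the same contradiction follows.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(b):}
Let
\[
D=\min\Big\{\Big(\frac{k+1}3\Big)^{1/z},\frac c\epsilon\Big\},\quad
h=\lfloor D^z\rfloor,\quad
s=\Big\lceil\Big(\frac c{\epsilon D}\Big)^2\Big\rceil,\quad
B=\Big\lfloor\frac k{3h-1}\Big\rfloor .
\]
Then $D,h,B\ge1$, $Bh=\Theta(k)$ and $\epsilon D\sqrt s\le2c$. The indices form $B$ \emph{blocks}. Each block has $h$ \emph{groups}, each group has $h$ \emph{parts}, and each part has $s$ indices. Therefore
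\[
N=Bh^2s=\Theta\big(kD^{z-2}/\epsilon^2\big)=\Theta\big(\min\{k^{2-2/z}/\epsilon^2,\ k/\epsilon^z\}\big).
\]
Let $E=\R$. The indices of a group share one base point, and the groups use the distinct points $1,\dots,Bh$. These points form $\mathcal F$. A graph over such a point $x$ is a single center $\Lambda x+y$, where $y=Lx$.

In each block, call a group with the largest $\sum p_i$ \emph{special}. By (i), the sum of $p_i$ over the $B$ special groups is at least $N/(2h)=Bhs/2$. For each part $J$ of a special group, (ii) gives a unit $v_J\in W$ with
\[
\sum_{i\in J}|\ip{v_J}{e_i}|\ge\Big(\sum_{i\in J}p_i\Big)^{1/2}\ge\frac1{\sqrt s}\sum_{i\in J}p_i .
\]
A special group with base point $x$ receives the $2h$ centers $\Lambda x\pm Dv_J$. Every other group receives the one center $\Lambda x$. This uses $B(3h-1)\le k$ centers.

Outside the special groups $y_i=0$, and the gain is zero. For $i$ in a part $J$ of a special group, take $y_i=\pm Dv_J$ with the sign that makes $\ip{y_i}{e_i}\ge0$. By~\eqref{eq:g1}, the left side of~\eqref{eq:key} is at least $D^{z-1}Bh\sqrt s$. The right side is
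\[
O\big(\epsilon(N+BhsD^z)\big)=O(\epsilon BhsD^z)=O\big(cD^{z-1}Bh\sqrt s\big),
\]
a contradiction.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lines}:}
We combine the last two examples. Let
\[
D=\min\Big\{\big(\tfrac12\log_2n\big)^{1/z},\frac c\epsilon\Big\},\quad
T=\lfloor D^z\rfloor,\quad
s=\Big\lceil\Big(\frac c{\epsilon D}\Big)^2\Big\rceil,\quad K=2^{1/z}.
\]
Let $E$ have the orthonormal basis $\xi,\eta$, and let $M=2^T$. For each $t\in[T]$ take a set $J_t$ of $s$ indices, all with $x_i=K^t\xi+K^{-t}\eta$ and $\theta_i=K^t$. Such an index has multiplicity $2^{T-t}$. The number of rows is less than $s2^T\le\epsilon^{-2}\sqrt n\le n$. Also, $N=Ts=\Theta(D^{z-2}/\epsilon^2)$ has the order claimed in the theorem.

By (i) and (ii), there are $\tau\in[T]$ and a unit $v\in W$ with $\sum_{i\in J_\tau}|\ip{v}{e_i}|\ge\sqrt{s/2}$. Let $L_1\xi=DK^{-\tau}v$, $L_2\eta=DK^\tau v$ and $L_1\eta=L_2\xi=0$. The query consists of the four graphs of $\pm L_1,\pm L_2$ over the line $\eta+\R\xi$, which contains every $\theta_ix_i$.

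For $i\in J_t$, take $y_i=\pm DK^{-|t-\tau|}v$ with $\ip{y_i}{e_i}\ge0$. By~\eqref{eq:g1}, all gains are nonnegative, and those of $J_\tau$ add up to at least $D^{z-1}\sqrt s$. Since $\sum_tK^{-z|t-\tau|}\le3$, the right side of~\eqref{eq:key} is $O(\epsilon s(T+D^z))=O(cD^{z-1}\sqrt s)$, a contradiction.\qed

\medskip\noindent\textbf{Comparison with the reduction of~\cite{PS}:}
The analysis in~\cite{PS} uses only that a query lies in a subspace of dimension $j^*$. The proofs above show why this is no longer the whole story when $z>2$. Suppose that a query serves a $D^{-z}$ fraction of the rows from distance $D$. This changes the total cost by only a constant factor. A relative error $\epsilon$ can then be produced on these rows alone, and guarding against all such queries multiplies the rank by $D^{z-2}$. Two lines can achieve $D\approx1/\epsilon$, whereas $k$ centers are limited to $D\approx k^{1/z}$. For squared distances the factor $D^{z-2}$ equals $1$, so the difference between these cases disappears.

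\section{Conclusion and open problems}\label{sec:concl}

For every fixed $z>2$ and small $\epsilon$, we determined the optimal rank up to a constant factor for all $k\ge2$ and $j\ge0$, and for $k=1$ when $j\ge1/\epsilon^2$. The case of one flat with $j<1/\epsilon^2$ remains open. Our examples for $j\ge2$ have very large coordinates, so it is natural to ask for an analogue of Theorem~\ref{thm:lines} for planes and higher flats on a polynomial grid. Finally, we do not know whether the optimal ranks can be reached with the running time and the two passes that~\cite{PS} achieve for squared distances.

\appendix
\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:lower}:}
We first choose $\Lambda$. Let $x,x'\in F$, $f\in E^\perp$ and $\|L\|\le\ell$. By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
\|f-Lx\|&\le\|f-Lx'\|+\ell\|x-x'\|\\
&\le\sqrt{1+\ell^2/\Lambda^2}\;\big\|(\Lambda x+f)-(\Lambda x'+Lx')\big\| .
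\end{align*}
So the distance from $\Lambda x+f$ to $\gr(L,F)$ lies between $\|f-Lx\|/\sqrt{1+\ell^2/\Lambda^2}$ and $\|f-Lx\|$. For $x\in E\setminus F$, that distance is at least $\Lambda\,\dist(x,F)$.

Take $\Lambda$ so large that $(1+\ell^2/\Lambda^2)^{-z/2}\ge1-\epsilon$, and that $\Lambda\,\dist(\theta_ix_i,F)>\theta_i(1+\ell\|x_i\|)$ whenever $F\in\mathcal F$ and $\theta_ix_i\notin F$. Let $\C$ be a union of graphs with $F\in\mathcal F$ and $\|L\|\le\ell$, whose flats $F$ cover all the points $\theta_ix_i$. The scale factors cancel against the multiplicities, and we obtain
\begin{equation}\label{eq:ideal}
(1-\epsilon)\Phi(\C)\le\frac{\dist^z(A,\C)}M\le\Phi(\C),\qquad
\Phi(\C)=\sum_{i=1}^N\min\|e_i-Lx_i\|^z .
\end{equation}
The minimum is over the graphs of $\C$ with $\theta_ix_i\in F$.

Let $A^*$ be the reduction. Define $W$ as the orthogonal complement of the span of $E$, $Z$ and the rows of $A^*$. Then $W^\perp$ is an orthogonal sum $E\oplus V'$ with $\dim V'\le N/2$.

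(i) Each $e_i$ is orthogonal to $E$, so $\sum_i(1-p_i)=\sum_i\|P_{V'}e_i\|^2\le N/2$. The vectors of the summand $\R^{2N}$ that are orthogonal to $V'$ form a subspace $W_0\subseteq W$ of dimension at least $N$. Any unit vector of $W_0$ serves as $e_0$.

(ii) For independent random signs $\delta_i$, the mean of $\|P_W\sum_{i\in J}\delta_ie_i\|^2$ is $\sum_{i\in J}p_i$. If this is zero, take $v=e_0$. Otherwise fix signs that reach the mean, and let $v$ be the unit vector along $P_W\sum_{i\in J}\delta_ie_i$. Then
\[
\sum_{i\in J}|\ip{v}{e_i}|\ge\Big\langle v,\sum_{i\in J}\delta_ie_i\Big\rangle=\Big\|P_W\sum_{i\in J}\delta_ie_i\Big\|\ge\Big(\sum_{i\in J}p_i\Big)^{1/2}.
\]

(iii) Call the query $\C$, and let $W_1\subseteq W$, of dimension at most $N$, contain the values of its maps. There is an orthogonal map $Q$ that is the identity on $W^\perp$ and takes $W_1$ into $W_0$. It fixes every row of $A^*$, so $\dist^z(A^*,Q\C)=\dist^z(A^*,\C)$. Applying~\eqref{eq:red} to both queries gives
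\[
(1-\epsilon)\,\dist^z(A,Q\C)\le(1+\epsilon)\,\dist^z(A,\C).
\]
The map $Q$ also fixes $E$, so $Q\,\gr(L,F)=\gr(QL,F)$. Hence~\eqref{eq:ideal} applies to both queries, and
\[
\Phi(\C)\ge\frac{(1-\epsilon)^2}{1+\epsilon}\,\Phi(Q\C)\ge(1-3\epsilon)\,\Phi(Q\C).
\]
Each $QLx_i$ is orthogonal to $e_i$ and has the length of $Lx_i$. Thus $\Phi(Q\C)=\sum_i(1+\|y_i\|^2)^{z/2}$. Finally $\Phi(\C)\le\sum_i\|e_i-y_i\|^z$, and~\eqref{eq:key} follows.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:alg}:}
If the algorithm stops in its first line, all claims are immediate. Otherwise the output lies in the span of $V$ and $u_1,\dots,u_m$, which has dimension at most $j^*+2m$. Write $f_i^*=\|f_i\|u_{\pi(i)}$. Since $b_i\in V$, both $\|a_i-b_i\|^2$ and $\|a_i^*-b_i\|^2$ equal $\|P_Va_i-b_i\|^2+\|f_i\|^2$.

The matrix formed by the algorithm has squared Frobenius norm at most $\sum_iw_ir_i^2\le1$. Its squared singular values after the first $m$ are therefore at most $1/m$, and so
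\[
\Big\|\sum_iw_if_if_i^T\Big\|\le1/m .
\]
In particular, each row has load at most $1/m$. The total load is at most $1$, so a lightest bin never holds more than $1/m$. Every bin thus ends with load at most $2/m$, which means that $\|\sum_iw_if_i^*{f_i^*}^T\|\le2/m$. Since $g_i=f_i-f_i^*$,
\[
\sum_iw_i\|H^Tg_i\|^2\le2\sum_iw_i\|H^Tf_i\|^2+2\sum_iw_i\|H^Tf_i^*\|^2\le\frac6m\|H\|_F^2 ,
\]
as claimed.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:err}:}
We have $D_i\le\dist(a_i,\C)+3r_i$ and $\sum_ir_i^z=1\le\Gamma$. Minkowski's inequality gives $\sum_iD_i^z\le4^z\Gamma$.

Of the two points $a_i$ and $a_i^*$, take one that is closer to $\C$, and let $c_i$ be a point of $\C$ nearest to it. Both points are at distance $r_i$ from $b_i$. So both are within $\dist(b_i,\C)+r_i$ of $\C$, and $\|c_i-b_i\|\le D_i$. Expanding the squares around $b_i$ gives
\[
\|a_i^*-c_i\|^2-\|a_i-c_i\|^2=2\ip{g_i}{c_i-b_i}.
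\]
By the choice of $c_i$, the squared distances of $a_i$ and $a_i^*$ to $\C$ differ by at most $2|\ip{g_i}{c_i-b_i}|$. The mean value theorem for $t\mapsto t^{z/2}$ now yields
\[
\left|\dist(a_i^*,\C)^z-\dist(a_i,\C)^z\right|\le z\,D_i^{z-2}\,|\ip{g_i}{c_i-b_i}| .
\]
For $i\notin I$ we have $\|g_i\|\le2r_i\le2\epsilon D_i$. These rows contribute at most $2z\epsilon\sum_iD_i^z=O(\epsilon\Gamma)$. By the Cauchy--Schwarz inequality, the rows of $I$ contribute at most
\[
z\Big(\sum_{i\in I}D_i^z\Big)^{1/2}\Big(\sum_{i\in I}D_i^{z-4}\ip{g_i}{c_i-b_i}^2\Big)^{1/2}=O\big(\sqrt{\Gamma Y}\big).
\]
This proves the lemma.\qed

\begin{remark}
The upper bounds also hold in the form used in~\cite{SW,WY}, where row $i$ becomes $(P_Va_i,\|f_i\|)\in\R^{d+1}$ and the queries stay in $\R^d$. This point is again at distance $r_i$ from $b_i$. Only the part of its movement that lies in $\R^d$, namely $f_i$, enters the inner products above, and~\eqref{eq:spread} holds with $f_i$ in place of $g_i$.
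\end{remark}

\end{document}
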